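# The largest efficiency gain from mean-model weights in quantile regression for Gaussian longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile regression for longitudinal data can be made more efficient with empirical likelihood weights computed from a mean regression model. We determine how large the gain can be when the $m$ errors of a subject are Gaussian given the covariates. Measured as a ratio of variances of influence functions, the gain has a ceiling that holds for every design and working correlation, even if the mean function is known. At each fixed quantile level, the ceiling over all correlation matrices has exact order $m/\log m$. At the median it is 3.63 for two visits and is asymptotic to $1.40\,m^{2/3}$ for nonnegative compound symmetry. For positively correlated AR(1) errors it stays below $\pi\log 2/(\pi\log 2-2)\approx12.26$, and tends to this value as $m$ grows. The weighted estimator approaches these ceilings in suitable designs. The main step is a sharp form of Nesterov's inequality: the largest $\eta$ such that $\arcsin[R]\succeq(1+\eta)R$ for all $m\times m$ correlation matrices $R$ has order $(\log m)/m$.

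## 1. Introduction

Within-subject correlation has been used in two ways to improve quantile regression (QR) for longitudinal data. One models the correlation of the signs of the residuals; see [7, 4, 10, 11]. The other fits a mean regression model and passes its information to the QR through subject weights. Tang and Leng [17] introduced the second approach, and Kim and Cho [9] extended it to the partially linear model

$$Q_\tau(Y_{ij}\mid U_i)=Z_{ij}^T\beta_\tau(t_{ij})+X_{ij}^T\alpha_\tau,\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1.1}$$

Here $Z_{ij}\in\mathbb R^q$, $X_{ij}\in\mathbb R^p$, and $U_i$ collects the visit times and covariates of subject $i$.

The theory in [17, 9] shows that the global weight does not increase the limiting variance of the estimator of $\alpha_\tau$. In the Gaussian simulations of [9], the efficiency relative to equal weights lies between 1.06 and 1.55. This paper asks how large that efficiency can possibly be. In mean regression there is no limit, because generalized least squares can beat ordinary least squares by any factor with only two visits per subject. One might expect the weights to pass on an equally unlimited gain.

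For Gaussian errors they cannot. We identify the supremum of the relative efficiency with the best constant in a matrix inequality. Our main result is that, over all correlation matrices, this supremum has order $m/\log m$ at every fixed $\tau$. We also evaluate it for the standard correlation structures. For positively correlated AR(1) errors it is bounded, whatever the number and spacing of the visits.

At the median the matrix inequality is

$$\arcsin[R]\succeq(1+\eta)R, \tag{1.2}$$

where the arcsine acts entrywise. Nesterov [12] proved (1.2) with $\eta=0$ in his work on semidefinite relaxation. The strongest earlier version we know is due to Briët, de Oliveira Filho and Vallentin [3], who obtained $\eta\sim1/(2m)$ for $m\times m$ matrices. We improve this by a factor of order $\log m$, show that no further improvement in order is possible, and prove the same for every quantile level.

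Our lower bound uses Vybíral's variant of the Schur product theorem [18], refined in [8] and applied to quadrature in [6]. The Hermite expansion of the quantile score is a classical tool for dependent Gaussian data; see, for example, [1].

Section 2 defines the efficiency gain. Section 3 states the results, and the Appendix contains the proofs.

## 2. Efficiency gain from auxiliary information

The auxiliary model is $Y_{ij}=Z_{ij}^T\delta(t_{ij})+X_{ij}^T\gamma+\epsilon_{ij}$. We impose the following conditions.

**(A1)** The subjects are independent and identically distributed, and both (1.1) and the auxiliary model hold.

**(A2)** Given $U_i$, the vector $\epsilon_i$ is centered Gaussian with variances $\sigma_{ij}^2>0$ and a nonsingular correlation matrix $R_i$. The variances and $R_i$ may depend on $U_i$.

Write $z=\Phi^{-1}(\tau)$, $\phi=\Phi'(z)$ and $\zeta_{ij}=\epsilon_{ij}/\sigma_{ij}$. The quantile score is then $\psi_{ij}=\tau-\mathbf 1(\zeta_{ij}<z)$.

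The global weights maximize $\prod_i w_i$ over $\gamma$ and probability vectors $w$ satisfying $\sum_iw_ih_i(\gamma)=0$ [13]. Following [14], $h_i(\gamma)$ stacks one generalized estimating function for each basis matrix $B_{i1},\dots,B_{is}$. When $q=0$, its $\ell$th block is

$$X_iV_i^{-1/2}B_{i\ell}V_i^{-1/2}(Y_i-X_i^T\gamma),$$

where $X_i=(X_{i1},\dots,X_{im})$ and $V_i=\operatorname{diag}(\sigma_{ij}^2)$. For every $q$, the value $h_i$ at the true parameter is linear in $\epsilon_i$, with coefficients that depend on $U_i$.

Fix a contrast of $\alpha_\tau$. Its equal-weight estimator has an influence function of the form

$$S_i=\sum_{j=1}^m x_{ij}\psi_{ij}, \tag{2.1}$$

where $x_i=(x_{i1},\dots,x_{im})^T$ is a function of $U_i$. The global weight subtracts from $S_i$ its $L^2$ projection on

$$\mathcal H=\{b^Th_i:\ b^TE(\partial h_i/\partial\gamma^T)=0\}.$$

For $q=0$ this is Theorem 1 of [17], and $x_{ij}$ is the contrast applied to $\{\sum_lE(\phi\,\sigma_{il}^{-1}X_{il}X_{il}^T)\}^{-1}X_{ij}$. For $q\ge1$ it is the expansion in the proof of Theorem 2 of [9], where $X_{ij}$ is adjusted for $Z_{ij}$ and the curve is undersmoothed. The other combinations of weights in that theorem also subtract a linear function of $h_i$.

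We take these expansions as given. Each has the form $S_i-d_i^T\epsilon_i$, with $d_i$ a function of $U_i$. Accordingly, we define the relative efficiency

$$\mathrm{RE}=\frac{\operatorname{var}(S_i)}{\operatorname{var}(S_i-d_i^T\epsilon_i)}, \tag{2.2}$$

assuming that $0<E|x_i|^2<\infty$ and $E(d_i^T\epsilon_i)^2<\infty$.

**Remark 2.1.** Our upper bounds allow every such $x_i$ and $d_i$. They therefore cover any number and choice of basis matrices. They also cover any correction linear in the errors that could be formed if $\delta$ and $\gamma$ were known.

## 3. Theoretical studies

### 3.1. Reduction to a matrix inequality

Let $He_k$ be the monic Hermite polynomials for the standard normal law, and put

$$\kappa(\rho)=\sum_{k\ge1}c_k\rho^k,\qquad c_k=\frac{He_{k-1}(z)^2}{k!}.$$

Then $c_1=1$ and $\kappa(1)=\tau(1-\tau)/\phi^2$. At the median, $\kappa=\arcsin$. Let $\kappa[R]$ be the matrix with entries $\kappa(R_{jl})$. For a class $\mathcal R$ of nonsingular $m\times m$ correlation matrices, define

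$$\eta(\mathcal R)=\inf_{R\in\mathcal R}\ \inf_{x\ne0}\frac{x^T(\kappa[R]-R)x}{x^TRx},\qquad \Gamma(\mathcal R)=1+\frac1{\eta(\mathcal R)}.$$

Theorem 2 below shows that $\eta(\mathcal R)>0$.

**Theorem 1.** *Assume (A1) and (A2), and let $\tau\in(0,1)$.*

1. *If $R_i\in\mathcal R$ almost surely, then $\mathrm{RE}\le\Gamma(\mathcal R)$ for all $x_i$ and $d_i$.*
2. *Suppose that $m\ge2$ and $\sup_{R\in\mathcal R}R_{12}=1$. Consider models with $q=0$, $p=2$, bounded covariates, unit variances and $R_i\in\mathcal R$, fitted with the basis matrices $I$ and $R_i^{-1}$. Over these models, the supremum of RE for the global-weight estimator of the slope equals $\Gamma(\mathcal R)$.*

We call $\Gamma(\mathcal R)$ the ceiling. It arises because the weights can remove only the part of the quantile score that is linear in the errors. The condition in part 2 holds for every class considered below.

The ceiling is a limitation of the weights and not of the data. In the models used to prove part 2, the estimator based on the true covariance of the signs, as in [7], has a limiting variance that tends to zero. Its gain over equal weights is thus unbounded already for $m=2$.

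### 3.2. Unrestricted correlation

Write $\eta_m$ and $\Gamma_m$ for the values attached to the class of all nonsingular $m\times m$ correlation matrices.

**Theorem 2.** *For each $\tau\in(0,1)$ there are constants $0<C_1<C_2<\infty$ such that, for all $m\ge2$,*

$$C_1\frac{\log m}{m}\le\eta_m\le C_2\frac{\log m}{m}.$$

*Consequently $\Gamma_m$ has exact order $m/\log m$. In particular, at $\tau=1/2$, inequality (1.2) holds for every $m\times m$ correlation matrix when $\eta=C_1(\log m)/m$, and fails for some such matrix when $\eta>C_2(\log m)/m$.*

A large gain requires a linear combination of $m$ indicators to be nearly a linear function of a Gaussian vector. The lower bound on $\eta_m$ compares any such combination with a planar one, at the cost of a factor $m$. It then shows that about $\log m$ Fourier coefficients of the planar combination must each contribute a fixed amount.

The upper bound uses pairs of highly correlated errors, arranged so that their scores carry out a numerical differentiation. This correlation matrix is artificial, and we do not determine the best constants $C_1$ and $C_2$.

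### 3.3. Structured correlation

The structures used in practice have much lower ceilings.

**Theorem 3.**

1. *(Two visits.) At $\tau=1/2$,*
$$\eta_2=\min_{0<\theta<\pi}\frac{\theta}{1-\cos\theta}-1,\qquad \Gamma_2\approx3.63 .$$

2. *(Serial correlation.) Fix $0<\nu\le2$. Let $\mathcal R_{m,\nu}$ consist of the matrices $R_{jl}=\exp(-|s_j-s_l|^\nu)$ with distinct real $s_1,\dots,s_m$. For every $\tau$, the sequence $\eta(\mathcal R_{m,\nu})$ is nonincreasing in $m$, with limit*
$$\sum_{k\ge2}c_kk^{-1/\nu}>0.$$
*For $\nu=1$ and $\tau=1/2$, the limiting ceiling is $\pi\log2/(\pi\log2-2)\approx12.26$.*

3. *(Compound symmetry.) Let $\mathcal E_m$ consist of the matrices with a common correlation $\rho\in[0,1)$. As $m\to\infty$ with $\tau$ fixed,*
$$\Gamma(\mathcal E_m)\sim\begin{cases}2\{2m/(3\pi-6)\}^{2/3},&\tau=1/2,\\[2pt] \big[m/\{2z^2(\kappa(1)-1)\}\big]^{1/2},&\tau\ne1/2.\end{cases}$$

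The minimum in part 1 is $\pi/2$ times the constant of Goemans and Williamson [5]. The case $\nu=1$ of part 2 contains every positively correlated AR(1) structure, with equal or unequal spacing. Part 3 shows that under a random intercept the attainable gain grows faster at the median than at any other quantile.

**Remark 3.1.** The same argument limits what linear corrections could achieve for $\beta_\tau(t)$, where the weights of [9] give no first-order gain. Here $x_{ij}$ contains a kernel factor $h^{-1}K\{(t_{ij}-t)/h\}$. Suppose that $E|x_i|^2$ has order $1/h$ and $E|x_{ij}x_{il}|=O(1)$ for $j\ne l$. Only diagonal terms then matter in (A.3) below, so

$$\limsup_{h\to0}\mathrm{RE}\le\frac{\kappa(1)}{\kappa(1)-1}.$$

At the median this bound is $\pi/(\pi-2)\approx2.75$.

**Remark 3.2.** Let $\tau=1/2$, and multiply each Gaussian vector $\epsilon_i$ by an independent scalar $\varsigma_i>0$ with $E\varsigma_i^2<\infty$. The scores do not change. The largest variance reduction that a linear correction can give is multiplied by $\varrho=(E\varsigma_i)^2/E\varsigma_i^2$. Hence $\mathrm{RE}\le1/(1-\varrho)$ for every $m$ and every correlation matrix. For multivariate $t_5$ errors, $\varrho=8/(3\pi)$ and the bound is below 6.62.

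## Appendix: Proofs

Constants $c,C>0$ depend only on $\tau$ and may change from line to line. Write $R^{\circ k}$ for the entrywise power of $R$. It is positive semidefinite whenever $R$ is. Put

$$\Delta(R,x)=x^T(\kappa[R]-R)x=\sum_{k\ge2}c_k\,x^TR^{\circ k}x .$$

We use the following classical results.

**(C1)** *Mehler's formula.* For $|\rho|<1$,
$$\kappa'(\rho)=(1-\rho^2)^{-1/2}\exp\{z^2\rho/(1+\rho)\}.$$

**(C2)** *Hermite asymptotics* [16, (8.22.8)]. For fixed $z$, as $l\to\infty$,
$$c_{2l+1}=\frac{e^{z^2/2}}{4^l(2l+1)}\binom{2l}{l}\Big\{\cos\big(z\sqrt{2l+1/2}\big)+O(l^{-1/2})\Big\}^2 .$$

**(C3)** *Müntz's distance formula* [2, Section 4.2]. For a finite set $\Lambda$ of positive integers, the distance in $L^2[0,1]$ from the function $1$ to the span of $\{a^\lambda:\lambda\in\Lambda\}$ is $\prod_{\lambda\in\Lambda}\lambda/(\lambda+1)$.

**(C4)** *Riesz's interpolation formula* [15]. If $T$ is a trigonometric polynomial of degree at most $N$ and $\vartheta_l=(2l-1)\pi/(2N)$, then
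$$T'(0)=\frac1{4N}\sum_{l=1}^{2N}\frac{(-1)^{l+1}\,T(\vartheta_l)}{\sin^2(\vartheta_l/2)} .$$

**Lemma 1.** *We have $\kappa(\cos\theta)=\sum_{r\ge0}b_r\cos r\theta$, where $b_r\ge0$ and $\sum_rb_r<\infty$. Moreover $b_r\ge c/r^2$ for odd $r$, and*

$$\kappa(1)-\kappa(\cos\theta)\le e^{z^2/2}\,\theta,\qquad 0\le\theta\le\pi. \tag{A.1}$$

*Proof of Lemma 1.* Each $\cos^k\theta$ has nonnegative cosine coefficients that sum to one. This gives the first claim.

By (C1), the derivative of $\kappa(\cos\theta)$ on $(0,\pi)$ is $-f(\theta)$, where

$$f(\theta)=\exp\{z^2\cos\theta/(1+\cos\theta)\}.$$

The function $f$ is nonincreasing and $f(0)=e^{z^2/2}$, which proves (A.1). For odd $r$, two integrations by parts give

$$\frac{\pi r^2}{2}b_r=2f(\pi-)+\int_0^\pi|f'(\theta)|(1-\cos r\theta)\,d\theta .$$

The right side is positive for each $r$. By the Riemann–Lebesgue lemma it tends to $f(0)+f(\pi-)>0$. It is therefore bounded away from zero. □

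**Lemma 2.** *Let $R$ be an $m\times m$ correlation matrix, and let $x^TRx=1$. Put $a=Rx$. Then $a_j=\cos\theta_j$ for some $\theta_j\in[0,\pi]$. With*

$$\mu_k=\sum_jx_ja_j^k,\qquad \upsilon_r=\sum_jx_j\cos r\theta_j,$$

*we have $\mu_1=1$ and*

$$\sum_{k\ge2}c_k\mu_k^2\le\Delta(R,x),\qquad \sum_{r\ge0}b_r\upsilon_r^2\le1+m\,\Delta(R,x). \tag{A.2}$$

*Proof of Lemma 2.* Clearly $\mu_1=x^TRx=1$. The matrix $W=R-aa^T$ is positive semidefinite by the Cauchy–Schwarz inequality. Hence $|a_j|\le1$ and $W_{jj}=\sin^2\theta_j$. The binomial theorem gives

$$x^TR^{\circ k}x=\sum_{s=0}^k\binom ks\sum_{j,l}(x_ja_j^{k-s})(x_la_l^{k-s})W_{jl}^s .$$

Every term of the outer sum is nonnegative. The term $s=0$ equals $\mu_k^2$, which proves the first inequality.

For a positive semidefinite $m\times m$ matrix $M$ and $D=\operatorname{diag}(y)$,

$$y^TM^{\circ2}y=\operatorname{tr}\{(M^{1/2}DM^{1/2})^2\}\ge\frac1m\Big(\sum_jy_jM_{jj}\Big)^2 .$$

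This is the inequality of [18]. Discard the terms with odd $s$, and apply it to $M=W^{\circ s/2}$ for even $s$, where $W^{\circ0}$ is the matrix of ones. We obtain

$$\begin{aligned}
m\,x^TR^{\circ k}x&\ge\sum_{s\text{ even}}\binom ks\Big(\sum_jx_j\cos^{k-s}\theta_j\,\sin^s\theta_j\Big)^2\\
&=\frac12\sum_{j,l}x_jx_l\{\cos^k(\theta_j-\theta_l)+\cos^k(\theta_j+\theta_l)\}.
\end{aligned}$$

For $k=1$, the last expression equals $\mu_1^2=1$. Multiply by $c_k$, sum over $k\ge2$, and add this identity for $k=1$. The result is

$$1+m\Delta(R,x)\ge\frac12\sum_{j,l}x_jx_l\big[\kappa\{\cos(\theta_j-\theta_l)\}+\kappa\{\cos(\theta_j+\theta_l)\}\big].$$

By Lemma 1 the right side is $\sum_rb_r\upsilon_r^2$. □

Some of the $c_k$ can vanish when $\tau\ne1/2$. The next lemma provides a test polynomial that avoids the degrees at which they are small.

**Lemma 3.** *For every $N\ge1$ there is a polynomial $Q(a)=1+\sum_{l=1}^Nq_la^{2l}$ such that*

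$$\int_0^1Q(a)^2\,da\le\frac CN,\qquad \sum_l|q_l|\le C\,6^N,$$

*and $c_{2l+1}\ge c/l^2$ whenever $q_l\ne0$.*

*Proof of Lemma 3.* Call $l$ good if $l\ge l_0$ and $|\cos(z\sqrt{2l+1/2})|\ge l^{-1/4}$. For a sufficiently large $l_0$, (C2) gives $c_{2l+1}\ge c/l^2$ at every good $l$.

If $z=0$, all $l\ge l_0$ are good. Suppose $z\neq0$. As $l$ runs through $[L,2L]$, the argument of the cosine moves in steps of order $L^{-1/2}$ and passes $O(L^{1/2})$ zeros of the cosine. Each zero accounts for $O(L^{1/4})$ indices that are not good. There are thus $O(L^{3/4})$ such indices in $[L,2L]$. In both cases, the sum of $1/l$ over the indices that are not good is finite.

Let $Q$ minimize $\int_0^1Q^2$ among polynomials of the stated form that use only good $l$. By (C3),

$$\int_0^1Q^2=\prod_{l\le N,\ l\text{ good}}\Big(\frac{2l}{2l+1}\Big)^2\le C\prod_{l\le N}\Big(\frac{2l}{2l+1}\Big)^2\le\frac{C}{N+1}.$$

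Since $Q$ is even and $\int_0^1Q^2\le1$, its coefficient on the Legendre polynomial $P_k$ is at most $\sqrt{2k+1}$ in absolute value. The absolute values of the coefficients of $P_k$ sum to $|P_k(\sqrt{-1})|$. By Laplace's integral this is at most $(1+\sqrt2)^k$. Summing over $k\le2N$ and using $(1+\sqrt2)^2<6$ completes the proof. □

*Proof of Theorem 1.* (i) The Hermite expansion of the indicator is

$$\psi_{ij}=\phi\sum_{k\ge1}\frac{He_{k-1}(z)}{k!}He_k(\zeta_{ij}).$$

Thus $\psi_i=\phi(\zeta_i+\chi_i)$. Given $U_i$, the vector $\chi_i$ is centered, is uncorrelated with $\zeta_i$, and has covariance $\kappa[R_i]-R_i$. Put $A_1=E(x_i^TR_ix_i)$ and $A_2=E\Delta(R_i,x_i)$. Then

$$\operatorname{var}(S_i)=\phi^2(A_1+A_2),\qquad \operatorname{var}(S_i-d_i^T\epsilon_i)\ge\phi^2A_2 . \tag{A.3}$$

Part 1 follows because $A_2\ge\eta(\mathcal R)A_1$.

(ii) Fix $R\in\mathcal R$, $x\ne0$ and $\pi_0\in(0,1)$. Choose $R'\in\mathcal R$ with $R'_{12}\ge1-\pi_0^4$, and let $y=(1,-1,0,\dots,0)^T$. There are two types of subject, distinguished by their visit times:

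- with probability $1-\pi_0$, $(R_i,\omega_i)=(R,\pm x)$;
- with probability $\pi_0$, $(R_i,\omega_i)=(R',\pm y)$.

The signs are fair and independent of the type. Let $X_{ij}=(1,\omega_{ij})^T$ and $Y_i=\epsilon_i$, with $\epsilon_i\sim N(0,R_i)$ given $U_i$. Both models hold, with $\gamma=0$ and $\alpha_\tau=(z,0)^T$. By symmetry, the influence function for the slope is a constant multiple of $\omega_i^T\psi_i$. The constant cancels in RE, so we take $x_i=\omega_i$.

Two components of $h_i$ are $\omega_i^T\epsilon_i$ and $\omega_i^TR_i^{-1}\epsilon_i$. Their expected derivatives with respect to the intercept vanish. Their expected derivatives with respect to the slope are $-I_1$ and $-I_2$, where

$$I_1=E|\omega_i|^2,\qquad I_2=E(\omega_i^TR_i^{-1}\omega_i)\ge\pi_0\frac{|y|^4}{y^TR'y}\ge2\pi_0^{-3}.$$

Hence $\omega_i^T\epsilon_i-(I_1/I_2)\,\omega_i^TR_i^{-1}\epsilon_i$ belongs to $\mathcal H$. Subtracting $\phi$ times this variable from $S_i$ leaves variance $\phi^2(A_2+I_1^2/I_2)$. The projection on $\mathcal H$ does at least as well, so

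$$\mathrm{RE}\ge\frac{A_1+A_2}{A_2+I_1^2/I_2}\longrightarrow1+\frac{x^TRx}{\Delta(R,x)}\qquad(\pi_0\to0).$$

Taking the supremum over $R$ and $x$ proves part 2.

Finally, the estimating equation $\sum_iX_i\kappa[R_i]^{-1}\psi_i=0$ gives the slope the limiting variance $1/E(\omega_i^T\kappa[R_i]^{-1}\omega_i)$. By (A.1), $y^T\kappa[R']y\le C\pi_0^2$. This variance is therefore at most $C\pi_0$, which verifies the statement made after the theorem. □

*Proof of Theorem 2.* By continuity, singular $R$ may be admitted in the definition of $\eta_m$, provided that $x^TRx>0$. Appending a zero to $x$ shows that $\eta_m$ is nonincreasing. Also $\eta_m\le\kappa(1)-1$. It is therefore enough to prove both bounds for large $m$.

(i) *Lower bound.* Let $x^TRx=1$ and write $\Delta=\Delta(R,x)$. We may assume $\Delta\le m^{-1/2}$, since otherwise $\Delta\ge(\log m)/m$. Take $N=\lfloor(\log m)/8\rfloor$, let $Q$ be as in Lemma 3, and put $P(a)=\int_0^aQ$.

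The first inequality in (A.2) gives $|\mu_{2l+1}|\le Cl\sqrt\Delta$ whenever $q_l\ne0$. Therefore

$$\Big|\sum_jx_jP(a_j)-1\Big|=\Big|\sum_{l=1}^N\frac{q_l\,\mu_{2l+1}}{2l+1}\Big|\le C\,6^Nm^{-1/4}.$$

Since $(\log6)/8<1/4$, the right side is at most $1/2$ for large $m$.

The polynomial $P$ is odd, so $P(\cos\theta)=\sum_{r\text{ odd}}p_r\cos r\theta$. Parseval's identity gives

$$\sum_rr^2p_r^2=\frac2\pi\int_{-1}^1Q(a)^2\sqrt{1-a^2}\,da\le\frac CN .$$

Now apply the Cauchy–Schwarz inequality, Lemma 1 and the second inequality in (A.2):

$$\frac14\le\Big(\sum_jx_jP(a_j)\Big)^2=\Big(\sum_{r\text{ odd}}p_r\upsilon_r\Big)^2\le\sum_{r\text{ odd}}\frac{p_r^2}{b_r}\cdot\sum_rb_r\upsilon_r^2\le\frac CN(1+m\Delta).$$

Thus $\Delta\ge(cN-1)/m$, which proves the lower bound for large $m$.

(ii) *Upper bound.* Now let $N=\lceil\log_2m\rceil$. With $\vartheta_l$ as in (C4), put

$$\alpha_l=\tfrac12\sin\vartheta_l,\qquad y_l=\frac{(-1)^{l+1}}{2N\sin^2(\vartheta_l/2)},\qquad l=1,\dots,2N.$$

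No $\alpha_l$ is zero. Applying (C4) to $(\tfrac12\sin\theta)^k$ and to $\sin N\theta$ gives

$$\sum_ly_l\alpha_l=1,\qquad \sum_ly_l\alpha_l^k=0\quad(2\le k\le N),\qquad\sum_l|y_l|=2N. \tag{A.4}$$

With $l'=\min(l,2N+1-l)$, we have $|y_l|\le2N/l'^2$ and $|\alpha_l|\le\pi l'/(2N)$. Consequently

$$F:=\sum_l|y_l||\alpha_l|^{1/2}\le C\sqrt N .$$

Let $n_l=\lceil m|y_l||\alpha_l|^{1/2}/(4F)\rceil$. Then $\sum_ln_l\le m/4+2N\le m/2$ for large $m$.

Take independent standard normal variables $G_0$ and $G_{lu}$, $u=1,\dots,n_l$, and form the pairs

$$\zeta_{lu}^{\pm}=\pm\alpha_lG_0+(1-\alpha_l^2)^{1/2}G_{lu}.$$

There are at most $m$ of these variables. Let $R$ be their correlation matrix, and give $\zeta^\pm_{lu}$ the coefficient $\pm y_l/(2n_l)$ in $x$. By (A.4), $x^T\zeta=G_0$, so $x^TRx=1$.

We compute $x^TR^{\circ k}x$ pair by pair. Two distinct pairs, at nodes $l$ and $j$, contribute $y_ly_j(\alpha_l\alpha_j)^k/(n_ln_j)$ when $k$ is odd, and zero when $k$ is even. The correlation within a pair is $1-2\alpha_l^2$, so a pair with itself contributes $y_l^2\{1-(1-2\alpha_l^2)^k\}/(2n_l^2)$. Completing the square in the first group of terms adds only nonnegative quantities. Hence

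$$x^TR^{\circ k}x\le\Big(\sum_ly_l\alpha_l^k\Big)^2+\sum_l\frac{y_l^2}{2n_l}\{1-(1-2\alpha_l^2)^k\}.$$

By (A.4), the first term vanishes for $2\le k\le N$. For $k>N$ it is at most $(2N\,2^{-N-1})^2\le N^2/m^2$. Also $1-2\alpha_l^2=\cos(2\arcsin|\alpha_l|)$, so (A.1) gives

$$\kappa(1)-\kappa(1-2\alpha_l^2)\le C|\alpha_l|.$$

Multiplying by $c_k$ and summing over $k\ge2$, we conclude that

$$\Delta(R,x)\le\frac{\kappa(1)N^2}{m^2}+C\sum_l\frac{y_l^2|\alpha_l|}{n_l}\le\frac{\kappa(1)N^2}{m^2}+\frac{CF^2}{m}\le C\,\frac{\log m}m .\qquad\square$$

*Proof of Theorem 3.* (i) For $m=2$ with correlation $\rho$, the matrices $R$ and $\arcsin[R]$ share the eigenvectors $(1,\pm1)^T$. The ratios of their eigenvalues are $(\pi/2\pm\arcsin\rho)/(1\pm\rho)$. Substituting $\mp\rho=\cos\theta$ gives $\theta/(1-\cos\theta)$. Its minimum is approximately $1.380$.

(ii) The function $\exp(-|s|^\nu)$ is a mixture of the functions $\exp(-us^2)$, $u>0$. Its spectral density $g$ is therefore positive and nonincreasing in $|\lambda|$. The spectral density of its $k$th power satisfies

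$$k^{-1/\nu}g(k^{-1/\nu}\lambda)\ge k^{-1/\nu}g(\lambda).$$

Integrating against $|\sum_jx_je^{\sqrt{-1}\lambda s_j}|^2$ shows that $R^{\circ k}\succeq k^{-1/\nu}R$. Hence $\eta(\mathcal R_{m,\nu})\ge\sum_{k\ge2}c_kk^{-1/\nu}$. This sum is positive because $c_2=z^2/2$ and $c_3=(z^2-1)^2/6$ cannot both vanish. Monotonicity in $m$ follows by adding a visit with coefficient zero.

For the converse, take $s_j=j\varepsilon$ and $x=(1,\dots,1)^T$. Letting $m\to\infty$ and then $\varepsilon\to0$ gives

$$\frac\varepsilon m\,x^TR^{\circ k}x\longrightarrow\varepsilon\sum_{j\in\mathbb Z}e^{-k|j\varepsilon|^\nu}\longrightarrow k^{-1/\nu}\int e^{-|s|^\nu}ds .$$

Each expression is bounded by its value at $k=1$, and $\sum_kc_k<\infty$. Dominated convergence yields the stated limit. For $\nu=1$ and $\tau=1/2$,

$$\sum_{k\ge1}\frac{c_k}k=\int_0^1\frac{\arcsin\rho}{\rho}\,d\rho=\frac\pi2\log2 ,$$

which gives the stated ceiling.

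(iii) Put $\kappa_*(\rho)=\kappa(\rho)-\rho$. On vectors orthogonal to $(1,\dots,1)^T$, the ratio $\Delta(R,x)/x^TRx$ equals $\{\kappa_*(1)-\kappa_*(\rho)\}/(1-\rho)$. This is at least $\kappa_*(1)$, which is the value of the ratio when $\rho=0$. The infimum is therefore determined by the remaining eigenvector:

$$\eta(\mathcal E_m)=\inf_{0\le\rho<1}\frac{\kappa_*(1)+(m-1)\kappa_*(\rho)}{1+(m-1)\rho}.$$

The choice $\rho=m^{-1/2}$ shows that this infimum tends to zero. Any sequence of near-minimizers must then satisfy $\rho\to0$ and $m\rho\to\infty$. Along such a sequence the ratio is asymptotic to

$$\frac{\kappa_*(1)}{m\rho}+\frac{\kappa_*(\rho)}{\rho}.$$

If $z\ne0$, then $\kappa_*(\rho)\sim z^2\rho^2/2$, and the minimum is asymptotic to $\{2z^2\kappa_*(1)/m\}^{1/2}$. If $z=0$, then $\kappa_*(\rho)\sim\rho^3/6$, and the minimum is asymptotic to $\frac12\{3\kappa_*(1)/m\}^{2/3}$, where $\kappa_*(1)=\pi/2-1$. Taking reciprocals proves part 3. □
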